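# On Sparse Random Factor Graphs, Max-Product Succeeds Whenever a Factor Graph Neural Network Does

Claude

*Autonomous unpublished manuscript*

## Abstract

A factor graph neural network (FGNN) can imitate Max-Product Belief Propagation, so it can find the MAP assignment whenever Max-Product can. We prove the converse on sparse random factor graphs with arbitrary bounded higher order potentials and smoothly distributed unary potentials. If FGNNs of any width and of depth $o(\log n)$ can make the fraction of wrong labels arbitrarily small, then $t$ iterations of ordinary Max-Product, started from suitable independent random messages, have error $O(t^{-1/4})$. This follows from an exact characterization: Max-Product with boundedly many restarts recovers the MAP assignment if and only if resampling one potential changes $o(n)$ MAP labels. The same proof shows that, in every replica symmetric ensemble, suitably initialized Sum-Product converges to the true marginals at a polynomial rate. No contraction, monotonicity or convexity is assumed.

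## 1 Introduction

Neural networks that pass messages on a factor graph are trained in the hope of discovering better inference algorithms than belief propagation. Zhang, Wu and Lee [1] introduced the FGNN and showed that it can represent Max-Product. They also gave examples where a trained FGNN agrees with the exact MAP assignment far more often than Max-Product does. This raises a basic question. Which distributions of instances can be solved by learned message passing but not by Max-Product?

We answer the question for sparse random factor graphs, where solving means that the agreement with the MAP assignment can be made arbitrarily close to one. There are no such distributions, provided that the law of the initial messages of Max-Product may be chosen. In this regime, everything a network needs to learn is one probability law on message vectors. The update rule can be left alone, and error $\varepsilon$ takes $O(\varepsilon^{-4})$ iterations, however close the model is to a phase transition.

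The deciding property is a weak form of stability. Any accurate network of depth $o(\log n)$ shows that one potential influences only $o(n)$ MAP labels. On its face, this still allows a label to depend on $n^{0.99}$ distant potentials. We show that such intermediate behavior never occurs. Either one potential moves a positive fraction of the labels, or belief propagation computes almost all of them in a bounded number of iterations.

For marginal inference, the corresponding property is replica symmetry, which has long been predicted to suffice for the success of belief propagation [2]. For general models it was known to make the true messages an approximate fixed point [3]. We show that the iteration reaches the true marginals from independent random messages.

Both results come from the orthogonal expansion of the optimal score in the random factors. If belief propagation did not forget its initial messages, the sets of factors that carry this expansion would contain many points where three long branches meet. Stability forces these sets to be almost forests, and a forest has few such points.

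## 2 Background

### 2.1 Random Factor Graphs and MAP Inference

Fix integers $q,k\ge2$ and reals $d>0$, $B\ge 1$. Let $\rho$ be a law on $\mathbb R^q$, and let $\pi$ be a law on functions $[q]^k\to[-B,B]$. These parameters define an *ensemble* of factor graphs $G$ on the variables $[n]$.

The unary log-potentials $\theta_i$ are i.i.d. with law $\rho$. The factors $c=(s(c),\theta_c)$ form an independent Poisson process with intensity
$$\lambda=\frac{dn}{k}\,\mathrm{Unif}\{\text{ordered $k$-tuples of distinct variables}\}\otimes\pi .$$
Each variable thus has $\mathrm{Poisson}(d)$ degree. Since scopes are uniformly ordered, we may assume that $\pi$ is invariant under permuting the arguments. Lower orders are covered by potentials that ignore some arguments. The model is
$$p(\mathbf x)\propto e^{H(\mathbf x)},\qquad H(\mathbf x)=\sum_i\theta_i(x_i)+\sum_c\theta_c(\mathbf x_c),\qquad \mathbf x^*=\arg\max H .$$
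We write $\operatorname{dist}$ for Hamming distance divided by $n$, and $\operatorname{osc}u=\max u-\min u$. Positive constants $C,c_0,\gamma$ depend only on $q,k,d,B,\rho$ and may change from line to line.

We call $\rho$ *regular* if it has a continuous, everywhere positive density and each difference $\theta(x)-\theta(y)$, $x\ne y$, has a bounded density. Independent Gaussian or Gumbel entries are examples. For regular $\rho$, the MAP assignment is almost surely unique, and for every fixed $u\in\mathbb R^q$,
$$\Pr_{\theta\sim\rho}[\text{the two largest entries of }\theta+u\text{ differ by at most }\delta]\le C\delta. \tag{1}$$

We treat two modes together. In *MAP mode*, $\Phi(u)=\max_xu(x)$. In *marginal mode*, $\Phi(u)=\log\sum_xe^{u(x)}$. In both, $N(u)=u-\Phi(u)$ is the normalization of $u$, and $F(G)=\Phi(H)$.

For $W\subseteq[n]$, the *exact belief* $b_W(\mathbf x_W)$ is obtained by applying $\Phi$ to $H$ over the variables outside $W$ and subtracting $F$. It is the max-marginal or the log-marginal. Let $\mu_G=\frac1n\sum_i\delta_{b_i}$.

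A factor with potential $\psi$ sends to its first argument the message
$$M(\psi;\eta_2,\dots,\eta_k)=N\Big(x\mapsto \Phi_{y_2,\dots,y_k}\Big[\psi(x,y_2,\dots,y_k)+\sum_j\eta_j(y_j)\Big]\Big).$$
This vector lies in the compact set $\mathcal K$ of normalized vectors with oscillation at most $2B$. Belief propagation, in its standard form [4], is
$$m^t_{c\to i}=M\big(\theta_c;(m^{t-1}_{j\to c})_{j\in s(c)\setminus i}\big),\quad m^t_{i\to c}=N\Big(\theta_i+\sum_{c'\ne c}m^t_{c'\to i}\Big),\quad b_i^t=N\Big(\theta_i+\sum_cm^t_{c\to i}\Big),$$
where $i$ is treated as the first argument of $\theta_c$. The *initial law* is $\alpha$ if, given $G$, the messages $m^0_{i\to c}$ are i.i.d. with law $\alpha$. Max-Product outputs $\mathrm{MP}_t(\alpha)=(\arg\max b_i^t)_i$. Sum-Product outputs $(\exp b_i^t)_i$.

### 2.2 Related Works

The FGNN and its simulations of belief propagation are due to [1, 4]. Other neural extensions of belief propagation include [5, 6]. We study the reverse simulation.

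Max-Product is known to succeed on special structures such as bipartite matching [7]. Local methods also succeed on random models that exhibit correlation decay [8]. Aldous [9] introduced asymptotic essential uniqueness, which we use in Section 4.2. Aldous and Bandyopadhyay [10] call a solution of a tree recursion *endogenous* if it is determined by the randomness on the tree, and they characterize this by a recursion for two copies. We use their two-copy recursion. The relations among chaos, near-optimal solutions and resampling are studied in [11, 12]. The stability notion in [12] is weaker than ours, since it permits several distant optima.

Under replica symmetry, Coja-Oghlan and Perkins [3] proved that the true messages approximately solve the belief propagation equations. They identified convergence of the iteration as the missing step and expected its analysis to depend on the model. Coja-Oghlan, Müller and Ravelomanana [13] proved convergence for replica symmetric random $k$-SAT with large $k$ and density up to nearly the satisfiability threshold. They use a contraction argument and start from uniform messages. Our theorem covers all the ensembles above and gives a rate, but it chooses the initial law.

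Our proof borrows the spectral sample from the theory of noise sensitivity [14] and the counting of trifurcations from Burton and Keane [15]. Lemma 11 is a standard cavity computation of the kind used in [3]. The marginal case of Proposition 3 is due to Bapst and Coja-Oghlan [16].

## 3 Stable Ensembles

### 3.1 Stability and Local Predictors

Let $G'$ be $G$ with $\theta_1$ resampled. An ensemble with regular $\rho$ is *stable* if
$$\mathbb E\operatorname{dist}(\mathbf x^*(G),\mathbf x^*(G'))\to0\qquad(n\to\infty).$$
An ensemble with arbitrary $\rho$ is *replica symmetric* if its marginals satisfy $\mathbb E\|p_{12}-p_1\otimes p_2\|_1\to0$.

A *path of length $\ell$* alternates between $\ell+1$ distinct variables and $\ell$ distinct factors, with consecutive nodes adjacent. The *ball of radius $L$* at $i$ consists of $i$ and the nodes on paths of length at most $L$ from $i$.

Give all nodes and edges independent random seeds. A *local predictor of radius $L$* labels each variable by an isomorphism-invariant function of its ball, including the potentials and seeds there. The function may depend on $n$. An $L$-layer FGNN without global pooling, whose input features are computed from the potentials and seeds at each node or edge, is such a predictor for any width and weights. So is $\mathrm{MP}_L(\alpha)$ for fixed $\alpha$.

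**Theorem 1.** *Let $\rho$ be regular. There are a constant $C$ and finite sets $\mathcal A_1,\mathcal A_2,\dots$ of initial laws, depending only on $q,k,d,B,\rho$, such that the following are equivalent for every $\pi$.*

*(a) The ensemble is stable.*

*(b) For every $\varepsilon>0$ there are local predictors $A^1,\dots,A^R$, whose number and radius do not depend on $n$, with $\limsup_n\mathbb E\min_l\operatorname{dist}(\mathbf x^*,A^l)\le\varepsilon$.*

*(c) For every $t\ge1$,*
$$\limsup_{n\to\infty}\ \mathbb E\min_{\alpha\in\mathcal A_t}\operatorname{dist}\big(\mathbf x^*,\mathrm{MP}_t(\alpha)\big)\le Ct^{-1/4}.$$

**Theorem 2.** *Let $\rho$ be arbitrary. If the ensemble is replica symmetric, then Sum-Product with initial law $\mu_G$ satisfies*
$$\limsup_{n\to\infty}\ \mathbb E\,\frac1n\sum_i\|p_i-\exp b_i^t\|_1\le Ct^{-\gamma}\qquad(t\ge1).$$
*The same bound holds for the best run over a finite set of initial laws depending only on $q,k,d,B,\rho,t$.*

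Theorem 2 allows $\rho=\delta_0$. It therefore covers random $k$-SAT, Potts models and diluted spin glasses with bounded couplings, at any positive temperature where they are replica symmetric.

The choice of initial law matters. Take labels $\pm1$, potentials $\theta_c=x_1x_2x_3$ and standard Gaussian unary entries. From zero messages, the beliefs on a tree are symmetric in law under a sign flip, so Max-Product outputs $-1$ at half of the variables on average. On the other hand, a union bound gives $H(\mathbf x)=\frac{dn}3(\frac1n\sum_ix_i)^3+O(n\sqrt d)$ for all $\mathbf x$, with high probability. For large $d$, nearly all MAP labels are therefore $+1$.

### 3.2 Belief Propagation for Stable Ensembles

The proof runs as follows. Stability makes the exact beliefs of typical variables decouple. Decoupling bounds the number of trifurcations in the spectral sample of $F$. Counting the same trifurcations by a tree recursion shows that a third difference of $\Phi$ is small. Since $\Phi$ is not quadratic, two independent runs of belief propagation must then be close. The propositions are proved in the supplementary file.

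**Proposition 3.** *In MAP mode for a stable ensemble, and in marginal mode for a replica symmetric ensemble, for every fixed $r$,*
$$\max_{\mathbf x}\Big|b_{[r]}(\mathbf x)-\sum_{i\le r}b_i(x_i)\Big|\to0\quad\text{in probability}. \tag{D}$$

Assume (D) through Proposition 7. Since $\operatorname{osc}(b_i-\theta_i)\le2B\deg(i)$, the laws of $b_1$ are tight, uniformly in $n$ and $\pi$. Hence so are the laws of $\mu_G$. We work along a subsequence on which $\mu_G$ converges in distribution to a possibly random law $\mu$.

Lemma 11 shows that $\mu$ is almost surely a fixed point of the tree recursion. That is, $\mu$ is the law of
$$N\Big(\theta+\sum_{j\le P}m_j\Big),\qquad\theta\sim\rho,\quad P\sim\mathrm{Poisson}(d), \tag{2}$$
where each $m_j$ is $M$ applied to a sample of $\pi$ and $k-1$ samples of $\mu$, and all choices are independent.

**Two Copies of the Recursion.** Given $\mu$, define symmetric couplings as follows.

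- $\nu_0$ is the law of two copies of (2) that share $\theta$ and are otherwise independent.
- $\kappa_t$ is the law of $(M(\psi;\eta_2,\dots,\eta_k),M(\psi;\eta_2',\dots,\eta_k'))$, with $\psi\sim\pi$ and independent pairs $(\eta_j,\eta_j')\sim\nu_t$.
- $\nu_{t+1}$ is the law of $(N(\theta+\sum_{j\le P}m_j),N(\theta+\sum_{j\le P}m_j'))$, with independent pairs $(m_j,m_j')\sim\kappa_t$.

Thus $\nu_t$ describes two conditionally independent root beliefs, given the Poisson tree and its potentials down to the variables at depth $t$. By convention, $\nu_\infty$ is the diagonal coupling of $\mu$ with itself.

**The Spectral Sample.** For a function $Y$ of the factor graph, put $D_cY=Y(G+c)-Y(G)$. For a tuple $S=(c_1,\dots,c_s)$, put $D_S=D_{c_1}\cdots D_{c_s}$. Define a measure on finite tuples of factors by
$$\sigma_Y(dS)=\frac1{s!}\,\mathbb E\Big[\mathbb E[D_SY\mid\theta_1,\dots,\theta_n]^2\Big]\,\lambda^s(dS),\qquad s=|S|\ge0 .$$
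We regard $S$ itself as a factor graph on $[n]$. Let $\sigma$ be the restriction of $\sigma_F$ to nonempty tuples.

Let $\mathrm{ht}_S(i)$ be the maximum length of a path in $S$ starting at $i$. Call $i$ a *$t$-trifurcation* if three paths of length $t$ start at $i$ and are otherwise disjoint. Let $\tau_t(S)$ be the number of $t$-trifurcations.

**Proposition 4.** *For every $t\ge1$, $\ \limsup_n\frac1n\int\tau_t\,d\sigma\le2dB^2/t$.*

Near a few given variables, the spectral sample is described by the couplings above.

**Proposition 5.** *Let $Y=\varphi(b_1,\dots,b_r)$ with $\varphi$ bounded and continuous. For $t_1,\dots,t_r\in\{0,1,\dots,\infty\}$,*
$$\sigma_Y\{\mathrm{ht}_S(j)\le t_j\text{ for all }j\le r\}\to\mathbb E\int\varphi(\eta)\varphi(\eta')\prod_{j\le r}\nu_{t_j}(d\eta_j,d\eta_j').$$

Given $\mu$, draw $\eta\sim\mu$ and three pairs $(m_j,m_j')\sim\kappa_t$ independently, and set
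$$\Delta=\sum_{J\subseteq\{1,2,3\}}(-1)^{|J|}\,\Phi\Big(\eta+\sum_{j\in J}m_j'+\sum_{j\notin J}m_j\Big),\qquad\Gamma_t(\mu)=\mathbb E[\Delta^2\mid\mu].$$
Comparing the last two propositions gives the central estimate.

**Proposition 6.** *For every $t\ge1$, $\ \mathbb E\,\Gamma_t(\mu)\le Ct^{-5/6}$.*

A quadratic $\Phi$ would have $\Delta=0$ identically. For the maximum and for log-sum-exp, the third difference controls the distance between the messages.

**Proposition 7.** *Let $e_t(\mu)=\int\operatorname{osc}(m-m')\,d\kappa_t$. In MAP mode with regular $\rho$, $e_t\le C\Gamma_t^{3/10}$. In marginal mode with arbitrary $\rho$, $e_t\le C\Gamma_t^{\gamma}$ for some $\gamma\in(0,1]$.*

In particular, $\mu$ is almost surely endogenous. The exact belief and the output of belief propagation behave like two copies of the recursion, so these bounds yield Theorem 2 and the implication (a)$\Rightarrow$(c). The implication (c)$\Rightarrow$(b) is immediate. The next proposition closes the cycle, by showing that distant local candidates are rarely almost tied.

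**Proposition 8.** *For regular $\rho$, condition (b) of Theorem 1 implies stability.*

## 4 Applications

### 4.1 What an FGNN Can Learn

Call an arbitrary predictor *insensitive* if resampling the unary potential of a uniformly random variable changes $o(n)$ of its outputs in expectation. A ball of radius $L$ has at most $(1+dk)^L$ variables in expectation. Hence FGNNs of depth $o(\log n)$ without global pooling are insensitive. The *error* of a predictor $A$ is $\limsup_n\mathbb E\operatorname{dist}(\mathbf x^*,A)$.

**Corollary 9.** *Let $\rho$ be regular.*

*(i) If insensitive predictors achieve arbitrarily small error, then Theorem 1(c) holds.*

*(ii) If local predictors of radius $o(\log n)$ achieve arbitrarily small error, then no restarts are needed. With $\alpha_n$ the law of $b_1$, the predictor $\mathrm{MP}_t(\alpha_n)$ has error at most $Ct^{-1/4}$.*

The law $\alpha_n$ does not depend on the test instance. A sample from it is the max-marginal of a random variable in a solved training instance.

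### 4.2 Ensembles with an Essentially Unique Optimum

Following Aldous [9], call the optimum *asymptotically essentially unique* if for each $\varepsilon>0$ there is $\delta>0$ such that, with high probability, every $\mathbf x$ with $H(\mathbf x)\ge H(\mathbf x^*)-\delta n$ has $\operatorname{dist}(\mathbf x,\mathbf x^*)\le\varepsilon$.

Let $\hat{\mathbf x}_t$ be the highest scoring of the assignments $\mathrm{MP}_t(\alpha)$, $\alpha\in\mathcal A_t$. For fixed $t$, computing it takes $O(n)$ expected arithmetic operations and requires no knowledge of $\pi$.

**Corollary 10.** *Let $\rho$ be regular with $\mathbb E\operatorname{osc}\theta<\infty$. In every stable ensemble,*
$$\lim_{t\to\infty}\limsup_n\tfrac1n\mathbb E[H(\mathbf x^*)-H(\hat{\mathbf x}_t)]=0 .$$
*If the optimum is asymptotically essentially unique, then the ensemble is stable and the error of $\hat{\mathbf x}_t$ tends to zero.*

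## 5 Conclusion

On sparse random factor graphs, learned local inference and suitably initialized Max-Product recover the MAP assignment on exactly the same ensembles. With restarts allowed, these are the stable ensembles. For marginals, replica symmetry alone gives convergence of Sum-Product at a polynomial rate.

The results do not decide whether a given ensemble is stable. They do not compare the best constant errors in unstable ensembles, and Theorem 2 gives no rule for recognizing the best run. They also do not cover hard constraints or graphs with many short cycles, such as the overlapping budget factors in the experiments of [1]. Learned updates can still help in those settings, and they may also converge in fewer iterations.

---

# Supplementary File

## A Proof of propositions

We use two published results. The first is the Fock space identity [17]. For square integrable functions $f,g$ of a Poisson process with finite intensity $\lambda$,
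$$\mathbb E[fg]=\sum_{s\ge0}\frac1{s!}\int\mathbb E[D_Sf]\,\mathbb E[D_Sg]\,\lambda^s(dS). \tag{3}$$
The second is the Łojasiewicz inequality [18]. If $\Xi$ is real analytic on Euclidean space with nonempty zero set $Z$, then on each compact set $|\Xi|$ is at least a positive multiple of a positive power of the distance to $Z$.

We also use the usual exploration of a sparse random graph. A ball of fixed radius converges to a Poisson tree. The balls of radius $o(\log n)$ at two given variables, taken up to isomorphism, are asymptotically independent in total variation.

We begin with two lemmas.

**Lemma 11.** *Assume (D) and $\mu_G\to\mu$ in distribution. Fix $0\le r\le r'$. Let $G^-$ be $G$ without the factors that meet $[r]$. For a fixed finite family $T$ of factors on $[r']$, put $U_T=\sum_{i\le r'}b_i(G^-)+\sum_{c\in T}\theta_c$.*

*(i) $F(G^-+T)-F(G^-)=\Phi(U_T)+o_P(1)$ and $b_{[r']}(G^-+T)=N(U_T)+o_P(1)$.*

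*(ii) The Prokhorov distances from $\mu_{G^-}$ to $\mu_{G^-+T}$ and to $\mu_G$ tend to zero in probability.*

*(iii) Jointly with $\mu_{G^-}\to\mu$, the beliefs $b_i(G^-)$, $r<i\le r'$, converge to conditionally i.i.d. samples from $\mu$. This limit is independent of $\theta_1,\dots,\theta_r$.*

*(iv) Almost surely, $\mu$ is the law of (2).*

*Proof.* The graph $G^-$ has the law of $G$ conditioned on an event of probability at least $e^{-dr}$, so (D) holds for $G^-$. The identities in (i) are exact when $\sum_ib_i(G^-)$ is replaced by $b_{[r']}(G^-)$. Since $\Phi$ is 1-Lipschitz in the supremum norm, (i) follows, uniformly in $T$.

Applying (i) with $r'+1$ gives $b_{r'+1}(G^-+T)-b_{r'+1}(G^-)=o_P(1)$. The variables outside $[r']$ are exchangeable, which proves the first part of (ii). The deleted factors are independent of $G^-$, and their number is tight. Conditioning on them and relabeling their endpoints proves the second part.

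The beliefs $b_i(G^-)$, $i>r$, are exchangeable and do not depend on $\theta_1,\dots,\theta_r$. Their empirical law converges to $\mu$ by (ii). This gives (iii).

Take $r=1$. With high probability the other endpoints of the deleted factors are distinct. By (i)–(iii), $(\mu_G,b_1)$ converges to $(\mu,\eta)$, where $\eta$ is distributed as (2) given $\mu$. By exchangeability, the conditional law of $\eta$ is also $\mu$. ∎

**Lemma 12.** *Let $Y$ be square integrable.*

*(i) $\sigma_Y$ has total mass $\mathbb EY^2$. For each event $E$, $\sigma_Y(E)^{1/2}$ is a seminorm in $Y$.*

*(ii) $\sigma_Y\{\text{no factor of }S\text{ meets }W\}=\mathbb E[Y(G)Y(\tilde G)]$, where $\tilde G$ resamples the process of factors meeting $W$.*

*(iii) For $g\ge0$, with the sum over ordered $\ell$-tuples $T$ of distinct members of $S$,*
$$\int\sum_Tg(T,S-T)\,\sigma_Y(dS)=\iint g(T,S')\,\sigma_{D_TY}(dS')\,\lambda^\ell(dT).$$

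*(iv) For fixed $L$, the tuples $S$ that join two given distinct variables by a path of length at most $L$ have $\sigma_Y$-mass $O(\|Y\|_\infty^2/n)$.*

*Proof.* For (i), apply (3) conditionally on the unary potentials, and note that $\mathbb E[D_SY\mid\theta_1,\dots,\theta_n]$ is linear in $Y$.

For (ii), average $Y$ over the factors meeting $W$. This kills the coefficients of tuples meeting $W$ and preserves the others. Now apply (i).

Part (iii) follows from $D_S=D_{S-T}D_T$, since an $s$-tuple has $s!/(s-\ell)!$ choices of $T$.

For (iv), the paths of length $\ell$ between the two variables have $\lambda^\ell$-measure $O(1/n)$. Apply (iii) and (i) with $|D_TY|\le2^\ell\|Y\|_\infty$. ∎

The lemma applies to $F$ after subtracting its value with no factors, which does not change $\sigma$. Since $|D_cF|\le B$, we have $|D_TF|\le2^{|T|}B$ for nonempty $T$.

### Proof of Proposition 4

*The spectral sample is small.* By Lemma 12,
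$$\int|S|\,d\sigma\le\frac{dnB^2}k,\qquad\int|S|(|S|-1)\,d\sigma=\iint\mathbb E(D_cD_{c'}F)^2\,\lambda(dc)\lambda(dc').$$
If $c$ and $c'$ have disjoint scopes, Lemma 11(i) with $r=0$ gives $D_cD_{c'}F=o_P(1)$. By exchangeability and boundedness, the second integral is $o(n^2)$. Hence for each $\delta>0$,
$$\int|S|\,\mathbf 1[|S|>\delta n]\,d\sigma=o(n). \tag{4}$$

*Its small components are almost trees.* Fix $\varepsilon>0$. A connected factor graph with $s$ factors and $v$ variables has cycle rank $g=(k-1)s-v+1$. Call it *dense* if $g\ge\varepsilon s$. For $v\le ks\le n$, the $\lambda^s/s!$-measure of dense tuples with these parameters is at most
$$\binom nv\frac1{s!}\Big(\frac{dn}k\Big(\frac vn\Big)^k\Big)^s\le(e^{k+1}d)^s\Big(\frac vn\Big)^{g-1}\le n\,(e^{k+1}d)^s\Big(\frac{ks}n\Big)^{\varepsilon s}.$$
By Lemma 12(iii), the $\sigma$-integral of the number of factors in dense components with at most $\delta n$ factors is at most
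$$nkB^2\sum_{1\le s\le\delta n}s^2\Big(4e^{k+1}d\,(ks/n)^\varepsilon\Big)^s. \tag{5}$$
Choose $\delta\le1/k$ with $4e^{k+1}d(k\delta)^\varepsilon\le1/2$. Then (5) is $o(n)$ by dominated convergence.

*Almost trees have few trifurcations.* Consider first a rooted tree with $z$ nodes. The nodes whose subtrees have at least $t$ nodes form a rooted subtree. It has at most $z/t$ leaves, because the subtrees below these leaves are disjoint. A node with three branches of at least $t$ nodes has at least two children in this subtree. There are therefore at most $z/t$ such nodes.

Now take a connected factor graph with $s$ factors and cycle rank $g$. Choose a spanning tree. For each of the $g$ omitted edges, attach a new path of $t$ nodes at each endpoint. Every $t$-trifurcation still has three branches of at least $t$ nodes: follow each of its paths until the first omitted edge, then follow the attached path. Thus the graph has at most $(k+1)s/t+2g$ trifurcations.

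Apply this bound to components that are not dense. For the others, use the trivial bound $ks$ together with (4) and (5). This gives
$$\int\tau_t\,d\sigma\le\Big(\frac{k+1}t+2\varepsilon\Big)\frac{dnB^2}k+o(n).$$
Let $\varepsilon\to0$. ∎

### Proof of Proposition 5

Suppose first that all $t_j$ lie in $\{0,\infty\}$, and let $W=\{j:t_j=0\}$. By Lemma 12(ii), the mass equals $\mathbb E[Y(G)Y(\tilde G)]$.

Both graphs arise from the same $G^-$ by adding factors at $[r]$. With high probability each added factor meets $[r]$ once, and distinct added factors have distinct other endpoints. The two graphs use independent factors at $j\in W$ and the same factors at $j\notin W$. Lemma 11 therefore gives the couplings $\nu_0$ and $\nu_\infty$, independently over $j$ given $\mu$.

For the general case, we induct first on the largest finite value $t$ among the $t_j$, and then on the number of indices attaining it. The claim is proved for all $r$ and $\varphi$ at once. Assume $t_1=t\ge1$, and call the event $E$.

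Let $X_1$ be the set of factors containing variable 1, so $\lambda(X_1)=d$. Separating the members of $S$ that lie in $X_1$, Lemma 12(iii) gives
$$\sigma_Y(E)=\sum_{\ell\ge0}\frac1{\ell!}\int_{X_1^\ell}\sigma_{D_TY}\{S':\mathrm{ht}_{S'}(1)=0,\ T+S'\in E\}\,\lambda^\ell(dT).$$
The $\ell$-th term is at most $(4d)^\ell\|\varphi\|_\infty^2/\ell!$, so we may take limits term by term.

Outside a set of measure $O(1/n)$, the other endpoints of $T$ are distinct and lie outside $[r]$. Relabel them as $r+1,\dots,r'$. By Lemma 12(iv), we may ignore those $S'$ that join two variables of $[r']$ by a path of length at most $t$. For the remaining $S'$, the event in the integral is exactly
$$\mathrm{ht}_{S'}(1)=0,\qquad\mathrm{ht}_{S'}(j)\le t_j\ \ (2\le j\le r),\qquad\mathrm{ht}_{S'}(j)\le t-1\ \ (r<j\le r').$$

For $c\in T$, let $m_c$ be $M$ applied to $\theta_c$ and the beliefs in $G$ of its other endpoints. Lemma 11(i) and tightness show that $D_TY$ differs by $o(1)$ in $L^2$ from
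$$\varphi_T=\sum_{T'\subseteq T}(-1)^{\ell-|T'|}\varphi\Big(N\Big(b_1+\sum_{c\in T'}m_c\Big),b_2,\dots,b_r\Big).$$
By Lemma 12(i) we may replace $D_TY$ by $\varphi_T$, and the induction hypothesis applies. After integrating over the potentials of $T$, the two copies of each $m_c$ have joint law $\kappa_{t-1}$. The two copies of $b_1$ have joint law $\nu_0$.

Condition on $\mu$, on the unary potential $\theta$ shared under $\nu_0$, and on $(\eta_j,\eta_j')_{2\le j\le r}$. For a Poisson process $\xi$ of pairs $(m,m')$ with intensity $d\cdot\kappa_{t-1}$, define
$$f(\xi)=\varphi\Big(N\big(\theta+\textstyle\sum_\xi m\big),\eta_2,\dots,\eta_r\Big),\qquad g(\xi)=\varphi\Big(N\big(\theta+\textstyle\sum_\xi m'\big),\eta_2',\dots,\eta_r'\Big).$$
The two Poisson sums under $\nu_0$ are independent. Hence the conditional value of the limiting $\ell$-th term is
$$\frac{d^\ell}{\ell!}\int\mathbb E[D_Zf]\,\mathbb E[D_Zg]\,\kappa_{t-1}^\ell(dZ).$$
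By (3), these terms sum to $\mathbb E[f(\xi)g(\xi)]$. This is the required integral with $(\eta_1,\eta_1')\sim\nu_t$. ∎

### Proof of Proposition 6

Call an ordered triple $T=(c_1,c_2,c_3)$ a *star* with center $i$ if all pairwise intersections of its scopes equal $\{i\}$. Its other variables are *outer*. A star in $S$ is *good* if both of the following hold:

1. Each $c_j$ has an outer variable of height greater than $t$ in $S-T$.
2. No two variables of $T$ are joined in $S-T$ by a path of length at most $2t+2$.

Let $Q(S)$ count the good stars. We estimate $\int Q\,d\sigma$ in two ways.

*First estimate.* Stars have $\lambda^3$-measure $nd^3(1+o(1))$. We apply Lemma 12(iii), and drop condition 2 using Lemma 12(iv). Let $m_j$ be the message of $c_j$ computed from the beliefs in $G$ of its outer variables. Lemma 11(i) gives
$$D_TF=\Psi(b_i;m)+o_P(1),\qquad\Psi(\eta;m)=\sum_{I\subseteq\{1,2,3\}}(-1)^{3-|I|}\Phi\Big(\eta+\sum_{j\in I}m_j\Big).$$
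The normalizing constants of the messages cancel in this sum. The function $\Psi$ is bounded and continuous, so the approximation also holds in $L^2$.

For $J\subseteq\{1,2,3\}$, consider the event that all outer variables of the factors $c_j$, $j\in J$, have height at most $t$. By Proposition 5, its $\sigma_{D_TF}$-mass, averaged over the potentials of $T$, tends to $\mathbb E[\Psi(\eta;m)\Psi(\eta;m^J)]$. Here $m^J$ replaces $m_j$ by $m_j'$ for $j\in J$. By inclusion–exclusion, condition 1 has limiting mass
$$\sum_J(-1)^{|J|}\,\mathbb E[\Psi(\eta;m)\Psi(\eta;m^J)]=\mathbb E[\Psi(\eta;m)\,\Delta]=\tfrac18\mathbb E\Delta^2 .$$
The first equality holds because the terms of $\Psi$ that omit a message cancel. For the second, exchanging $m_j$ and $m_j'$ preserves the law and changes the sign of $\Delta$, and we average over the eight exchanges. Therefore
$$\frac1n\int Q\,d\sigma\to\frac{d^3}8\,\mathbb E\Gamma_t(\mu). \tag{6}$$

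*Second estimate.* In a good star, choose from each $c_j$ a path of length $t+1$ in $S-T$ starting at an outer variable. By condition 2, these paths are disjoint and avoid the center. So the center is a $t$-trifurcation.

Write $(a)_\ell$ for the falling factorial, and let $\Lambda\ge36$. A variable of degree $a$ is the center of at most $(a)_3$ stars. If $a>\Lambda$, then $(a)_3\le(2/\Lambda)^{15}(a)_{18}$. Hence
$$Q(S)\le\Lambda^3\tau_t(S)+(2/\Lambda)^{15}\sum_i(\deg_Si)_{18}.$$
Lemma 12(iii) gives $\int(\deg_Si)_{18}\,d\sigma\le(4d)^{18}B^2$. With (6) and Proposition 4, we get $\mathbb E\Gamma_t\le C(\Lambda^3/t+\Lambda^{-15})$. Take $\Lambda=36t^{1/18}$. ∎

### Proof of Proposition 7

Fix $\mu$ and generate $\eta$ by (2). Adding a constant to $\eta$ does not change $\Delta$.

*MAP mode.* Fix labels $x\ne y$ and $0<\varepsilon\le4B$. Let $w$ be the $\kappa_t$-probability that
$$(m'-m)(x)-(m'-m)(y)\ge\varepsilon .$$
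With probability $e^{-d}w^3$, all three pairs satisfy this inequality and $P=0$, so that $\eta=N(\theta)$. All messages lie in $[-2B,0]^q$. Given the three pairs, require
$$\theta(y)\in[0,1],\qquad\theta(z)\in[-6B-1,-6B]\quad(z\ne x,y),$$
$$\Big(\theta+\sum_jm_j'\Big)(x)-\Big(\theta+\sum_jm_j'\Big)(y)\in[\varepsilon/2,\varepsilon].$$
This region has volume $\varepsilon/2$ and lies in a fixed compact set. Its $\rho$-probability is therefore at least $c_0\varepsilon$.

On this region, each of the eight vectors $u$ in the definition of $\Delta$, written with $\theta$ in place of $\eta$, satisfies
$$\max u=u(y)+(u(x)-u(y))_+ .$$
The first term cancels in the alternating sum. The second vanishes unless all three messages are primed, and then it is at least $\varepsilon/2$. Thus $\Gamma_t\ge c_0\varepsilon^3w^3$.

Summing over $x,y$ gives
$$\kappa_t\{\operatorname{osc}(m-m')\ge\varepsilon\}\le\min\{1,C\Gamma_t^{1/3}/\varepsilon\}\le(C\Gamma_t^{1/3}/\varepsilon)^{9/10}.$$
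Integrating over $\varepsilon\in(0,4B]$ proves the claim.

*Marginal mode.* Put $r=2q$. For $\theta,m,m'\in\mathbb R^q$, let $f(j)=\Phi(\theta+(r-j)m+jm')$. Let $\Xi(\theta,m,m')$ be the sum of the squared third differences of $f(0),\dots,f(r)$. We claim that $\Xi=0$ exactly when $m-m'$ is a constant vector.

One direction is clear. Conversely, if $\Xi=0$, then $f(j)=a_0+a_1j+a_2j^2$ on $\{0,\dots,2q\}$. The matrix $(e^{f(i+j)})_{0\le i,j\le q}$ has rank at most $q$, because $e^f$ is a sum of $q$ geometric sequences. Rescaling rows and columns turns it into the Vandermonde matrix $(e^{2a_2ij})$. Hence $a_2=0$. But $f$ is strictly convex unless $m-m'$ is constant, which proves the claim.

Fix a compact box of $\rho$-measure at least $1/2$. By the Łojasiewicz inequality, there are constants $a\ge1$ and $c_1\in(0,1]$ with the following property. If $\theta$ is in the box, $m,m'\in\mathcal K$, $\varepsilon\le1$ and $\operatorname{osc}(m-m')\ge\varepsilon$, then the third difference starting at some $j\in\{0,\dots,r-3\}$ has absolute value at least $c_1\varepsilon^a$.

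Assume $e_t>0$ and set $\varepsilon=e_t/(4B+1)$. Since $\operatorname{osc}(m-m')\le4B$, we have $\kappa_t\{\operatorname{osc}(m-m')\ge\varepsilon\}\ge\varepsilon$. Partition this event into $O(\delta^{-2q})$ cells of supremum diameter at most $\delta=c_1\varepsilon^a/(16r)$. One cell has mass $w\ge c_0\varepsilon\delta^{2q}$. Fix a point $(\bar m,\bar m')$ in it.

For $\theta$ in the box, choose $j$ as above for $(\theta,\bar m,\bar m')$. Consider the following event:

- All three pairs lie in the cell.
- In (2), $P=r-3$.
- The first $j$ messages in (2) are within $\delta$ of $\bar m'$, and the others are within $\delta$ of $\bar m$.

Both marginals of $\kappa_t$ equal the law of a message in (2), so this event has probability at least $c_0w^r$. On it, $|\Delta|\ge c_1\varepsilon^a-8r\delta=c_1\varepsilon^a/2$. Consequently $\Gamma_t\ge c_0\varepsilon^{a'}$ for a constant $a'\ge1$. Take $\gamma=1/a'$. ∎

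### Proof of Proposition 8

We regard the seeds as part of $G$. Fix $\varepsilon>0$ and local predictors $A,A'$ of fixed radius $L$. Let $E_K$ be the event that $\operatorname{dist}(A,A')\ge3\varepsilon-K/n$ and that there are assignments $\mathbf y,\mathbf y'$ with
$$H(\mathbf y),H(\mathbf y')\ge F-K,\qquad\operatorname{dist}(\mathbf y,A),\ \operatorname{dist}(\mathbf y',A')\le\varepsilon+K/n .$$
We first show that $\Pr(E_K)\to0$ for every $K$. From any subsequence, pass to a further one on which $w_K=\lim\Pr(E_K)$ exists for all integers $K$. Then $w_K$ increases to a limit $w_\infty$.

*A perturbation that preserves the law.* Fix $\delta>0$ and an integer $r$, and put $G_0=G$. To obtain $G_j$, choose a uniform variable $i_j$ and add $\delta$ to $\theta_{i_j}(a_j)$, where $a_j=A_{i_j}(G_{j-1})$.

Write $\rho$ also for the density, and $\mathbf e_a$ for a unit vector. The law of $G_1$ has density $\frac1n\sum_iZ_i$ with respect to the law of $G$, where
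$$Z_i=\sum_a\mathbf 1[A_i=a\text{ after subtracting }\delta\text{ from }\theta_i(a)]\,\frac{\rho(\theta_i-\delta\mathbf e_a)}{\rho(\theta_i)} .$$
Each $Z_i$ has mean one and is a function of the ball at $i$. It is dominated by a fixed integrable function of $\theta_i$. Truncation and the asymptotic independence of balls give $\frac1n\sum_iZ_i\to1$ in $L^1$. Hence each $G_j$, $j\le r$, has a law within $o(1)$ of that of $G$ in total variation.

*The gain in score.* With high probability no $i_j$ lies in the ball of another, and then $a_j=A_{i_j}(G_0)$ for all $j$. Evaluating the final score at the witness $\mathbf y$ gives
$$\mathbb E[F(G_r)-F(G_0);\,G_0\in E_K]\ge\delta r(1-\varepsilon)w_K-K-o(1).$$
Step $j$ increases $F$ by at most $\delta$. It leaves $F$ unchanged unless $x^*_{i_j}(G_{j-1})=a_j$ or the two largest entries of $b_{i_j}(G_{j-1})$ are within $\delta$. Since $N(b_i-\theta_i)$ does not depend on $\theta_i$, the latter event has probability at most $C\delta+o(1)$ by (1). Therefore
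$$\frac1r\sum_{j=0}^{r-1}\mathbb E\big[\operatorname{dist}(\mathbf x^*(G_j),A(G_j));\,G_0\in E_K\big]\le\varepsilon w_K+\frac K{\delta r}+C\delta+o(1). \tag{7}$$

The scores in $G_0$ and $G_j$ differ by at most $\delta r$. The predictions differ only in $r$ balls, whose sizes are tight. Thus $G_j\in E_K$ implies $G_0\in E_{K'}$, except with a probability that tends to zero as $K'\to\infty$, uniformly in $n$. It follows that
$$\limsup_n\Pr[G_j\in E_K,\ G_0\notin E_K]\le w_\infty-w_K .$$
Use this to replace the event in (7) by $G_j\in E_K$, and then replace the law of $G_j$ by that of $G$. Letting $r\to\infty$ and then $\delta\to0$ yields
$$\limsup_n\mathbb E[\operatorname{dist}(\mathbf x^*,A);E_K]\le\varepsilon w_K+w_\infty-w_K .$$
The same bound holds for $A'$. The triangle inequality now gives $3\varepsilon w_K\le2\varepsilon w_K+2(w_\infty-w_K)$. Letting $K\to\infty$ shows that $w_\infty=0$.

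*Stability.* Take the predictors in (b) for error $\varepsilon^2$. With probability at least $1-2\varepsilon-o(1)$, there are $l,l'$ with
$$\operatorname{dist}(\mathbf x^*(G),A^l(G))\le\varepsilon,\qquad\operatorname{dist}(\mathbf x^*(G'),A^{l'}(G'))\le\varepsilon .$$
The assignment $\mathbf x^*(G')$ is within $O_P(1)$ of optimal in $G$. Also, $A^{l'}(G')$ and $A^{l'}(G)$ differ in $O_P(1)$ labels. Applying $\Pr(E_K)\to0$ to the finitely many pairs of predictors shows that $\operatorname{dist}(A^l(G),A^{l'}(G))\le3\varepsilon$, outside a further event of probability $o(1)$. Hence
$$\limsup_n\mathbb E\operatorname{dist}(\mathbf x^*(G),\mathbf x^*(G'))\le7\varepsilon .$$
Since $\varepsilon$ was arbitrary, the ensemble is stable. ∎

### Proof of Proposition 3

*MAP mode.* The table $U_n=N(b_{[r]}-\sum_{i\le r}\theta_i)$ does not depend on $\theta_1,\dots,\theta_r$. Its oscillation is at most $2B\sum_{i\le r}\deg(i)$, so it is tight. Let $U$ be a subsequential limit, and put
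$$f(\theta_1,\dots,\theta_r)=\max_{\mathbf x}\Big[U(\mathbf x)+\sum_i\theta_i(x_i)\Big].$$
The maximizer is almost surely unique, hence locally constant, so stability passes to the limit. For almost every $U$, the $i$-th coordinate of the maximizer is almost surely unchanged when any $\theta_j$, $j\ne i$, is resampled. As $\rho$ has a positive density, this coordinate equals a function of $\theta_i$ Lebesgue almost everywhere.

The indicator vector of this coordinate is $\nabla_{\theta_i}f$. Thus the Lipschitz function $f$ has vanishing mixed distributional derivatives between different blocks, and $f=\sum_if_i(\theta_i)$.

Given $\mathbf x$, let $\theta_i$ be $0$ at $x_i$ and $-1-\operatorname{osc}U$ elsewhere. Then $f=U(\mathbf x)$. So $U$ is a sum of functions of single coordinates. The left side of (D) is a continuous function of $(U_n,\theta_1,\dots,\theta_r)$ that vanishes for such tables. This proves (D).

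*Marginal mode.* For a label $a$, let $\Sigma$ be the covariance matrix of $(\mathbf 1[x_i=a])_{i\le n}$ under $p$. Replica symmetry gives $\mathbb E\|\Sigma\|_{\mathrm F}=o(n)$. For any function $g(\mathbf x)$ with values in $[0,1]$,
$$\sum_i\operatorname{Cov}_p(\mathbf 1[x_i=a],g)^2\le\|\Sigma\|_{\mathrm{op}}\operatorname{Var}_pg\le\|\Sigma\|_{\mathrm F}.$$
Let $g$ be the indicator of an assignment to $[r-1]$. Exchangeability gives $p_{[r]}-p_{[r-1]}\otimes p_r\to0$ in probability. By induction, $p_{[r]}-\bigotimes_{i\le r}p_i\to0$. The entries of $b_{[r]}$ and $b_i$ are tight, so we may take logarithms. ∎

## B Proof of the theorems and corollaries

### Proof of Theorems 1 and 2

It remains to prove (a)$\Rightarrow$(c) and Theorem 2. In both cases (D) holds by Proposition 3. It suffices to prove the bounds along subsequences on which $\mu_G$ converges in distribution.

Let $v(\eta)$ be the indicator vector of $\arg\max\eta$ in MAP mode, and $\exp\eta$ in marginal mode. Under $\nu_{t+1}$ we have $\eta=N(\theta+u)$ and $\eta'=N(\theta+u')$, where $\theta$ is independent of $(u,u')$ and $\mathbb E[\operatorname{osc}(u-u')\mid\mu]\le d\,e_t(\mu)$. Using (1) in MAP mode, and Lipschitz continuity in marginal mode,
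$$\int\|v(\eta)-v(\eta')\|_2^2\,d\nu_{t+1}\le Ce_t(\mu). \tag{8}$$
By Propositions 6 and 7 and Jensen's inequality, the expectation of (8) is at most $Ct^{-1/4}$ in MAP mode and $Ct^{-\gamma}$ in marginal mode.

Run $t+2$ iterations with initial law $\mu_G$. Explore the ball of radius $t+2$ at variable 1. Given this exploration, the remaining factors have the law of $G^-$ in Lemma 11, with the interior variables relabeled as $[r]$.

By that lemma, the exact belief $b_1$ is asymptotically the output of the tree recursion with i.i.d. boundary messages of law $\mu$. The computed belief $b_1^{t+2}$ is the output of the same recursion on the same tree. Its boundary messages are drawn afresh from $\mu_G$. In the limit, the two beliefs are therefore conditionally independent copies, given $\mu$, the tree, its factor potentials and its interior unary potentials.

For conditionally independent copies, $\mathbb E\|v(\eta)-v(\eta')\|_2^2$ is twice the expected conditional variance. The present conditioning includes the one that defines $\nu_{t+1}$, so this quantity is at most the expectation of (8). The map $v$ is continuous $\mu$-almost everywhere, by (1) and (2) in MAP mode. Exchangeability, and Cauchy–Schwarz in marginal mode, now give both error bounds for the initial law $\mu_G$. Adjusting $C$ absorbs the shift from $t$ to $t+2$ and the first values of $t$.

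Finally, fix $t$ and $\delta>0$. By uniform tightness there is a finite set of laws, independent of $n$ and $\pi$, that contains a law within Prokhorov distance $\delta$ of $\mu_G$ with probability at least $1-\delta$. Given $G$, couple the run from this law with the run from $\mu_G$, so that each pair of initial messages is within $\delta$ except with probability $\delta$.

The updates are Lipschitz and the size of the ball is tight. Hence the two beliefs at variable 1 become close in probability as $\delta\to0$, uniformly in large $n$ and in $\pi$. In MAP mode their labels also agree with probability tending to one, by (1) and (2). Choose $\delta$ so that the additional error is at most $1/t$. The resulting set is $\mathcal A_t$. ∎

### Proof of Corollary 9

(i) If an insensitive predictor has error at most $\varepsilon$, the triangle inequality and exchangeability give $\limsup_n\mathbb E\operatorname{dist}(\mathbf x^*(G),\mathbf x^*(G'))\le2\varepsilon$. So the ensemble is stable, and Theorem 1 applies.

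(ii) The ensemble is stable by (i). Take a local predictor with error at most $\varepsilon$. Let $\tilde G$ be a conditionally independent copy of $G$, given the ball at variable 1 and its seeds. The MAP labels of variable 1 in the two graphs differ with probability at most $2\varepsilon+o(1)$.

Write the two beliefs as $N(\theta_1+u)$ and $N(\theta_1+\tilde u)$, with $u,\tilde u$ normalized. The pair $(u,\tilde u)$ is tight and independent of $\theta_1$. The function
$$(u,\tilde u)\mapsto\rho\{\theta:\arg\max(\theta+u)\ne\arg\max(\theta+\tilde u)\}$$
is continuous, and it is positive when $u\ne\tilde u$. By compactness, the two beliefs become close in probability as $n\to\infty$ and then $\varepsilon\to0$.

For bounded Lipschitz $f$, it follows that $f(b_1)$ is arbitrarily close in $L^2$ to its conditional expectation given a ball of radius $o(\log n)$. Such balls are asymptotically independent, so $\operatorname{Var}\int f\,d\mu_G\to0$. Every subsequential limit $\mu$ is therefore deterministic and equals the limit of $\alpha_n=\mathbb E\mu_G$. The proof of Theorem 1 then applies with initial law $\alpha_n$ in place of $\mu_G$. ∎

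### Proof of Corollary 10

For every assignment $\mathbf y$,
$$H(\mathbf x^*)-H(\mathbf y)\le\sum_{i:\,y_i\ne x_i^*}\big(\operatorname{osc}\theta_i+2B\deg(i)\big).$$
The summands are uniformly integrable. Apply the inequality to the run closest to $\mathbf x^*$. Theorem 1(c) then proves the first claim, since $\hat{\mathbf x}_t$ scores at least as well as that run.

The assignment $\mathbf x^*(G')$ is within $O_P(1)$ of optimal in $G$, so asymptotic essential uniqueness implies stability. By the first claim and Markov's inequality, for any $\delta>0$ the assignment $\hat{\mathbf x}_t$ is within $\delta n$ of optimal with probability tending to one as $n\to\infty$ and then $t\to\infty$. Asymptotic essential uniqueness now shows that its error tends to zero. ∎
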